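# Gate Locking in One-Hidden-Layer ReLU Networks: How Rare Poison Is Learned and What Clean Fine-Tuning Leaves Behind

Claude

*Autonomous unpublished manuscript*

## Abstract

Very little poisoned data can implant a backdoor, and a backdoor suppressed by fine-tuning is often easy to revive. Cheng, Zhou and Pan analyzed the first steps of backdoor learning, while the ReLU gates are nearly frozen, and left open whether clean fine-tuning leaves a residual representation. We follow their data model and architecture through implantation, purification and relearning. We study population gradient flow on the logistic loss, without weight decay, for $2k$ neurons with a mirrored Gaussian initialization. The dimension $d$ is a large polynomial in $k$, and the trigger norm $\mu_t$ lies between $k^{-1/2+\eta}\sqrt d$ and a small multiple of $\sqrt d$.

We prove that poison *locks the gates*: most neurons become active on almost all triggered inputs or on almost none. A poisoning ratio of order $1/(k\mu_t^2)$ then implants the backdoor, whereas the frozen-gate model needs $\Omega(d/\mu_t^2)$ times more. Clean fine-tuning converges to the Bayes logit at every input, yet the gates stay locked forever. The same poison then restores in time $O(k)$ a backdoor that first took time at least $k^2$. At comparable ratios and for time $O(k^2)$, neither relabeled triggered data nor gradient ascent can unlock the gates. We prove an analogous small-ratio law for smooth networks of any depth near a nondegenerate manifold of equivalent clean minimizers.

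## 1 Introduction

A backdoored classifier behaves normally until a trigger is added to its input, and then predicts a label chosen by the attacker [7]. The simplest defense is to keep training on clean data. Its success is usually judged from the outputs, which raises a question: *if clean training removes every trace of the poison from the function, has the network forgotten it?*

Experiments suggest that it has not: (i) purified networks retain trigger-sensitive neurons [3]; (ii) their backdoors can be relearned or reactivated with little effort [15, 17]; and (iii) training against a backdoor can preserve or even improve recognition of its trigger [8, 9]. These findings could simply reflect incomplete fine-tuning. We show that a residue can remain after fine-tuning on unlimited data for unlimited time.

**Our perspective.** Poison changes two things. The first is the *amplitude* of the backdoor, which affects the output and is removed by clean data. The second is the *coherence of the gates* on triggered inputs, which determines how cheaply an amplitude can be produced. On clean inputs the gates are nearly independent, so the contributions of different neurons largely cancel. On triggered inputs, coherent gates let them add up. Poison slowly increases coherence, and the clean loss exerts almost no force on it.

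**Related work.** Cheng, Zhou and Pan [3] introduced the directional model used here and related early loss decrease to a frozen-gate signal. They examine clean fine-tuning only empirically. Other theory treats excess capacity [14], convolutional training dynamics [11] and high-dimensional linear classifiers [6]. Closest to our separation from frozen gates, Seddik and Seddik [16] show that feature learning in a quadratic neuron changes the trade-off between poisoning ratio and trigger strength. Our mechanism is a collective effect of many ReLU gates, and we track it through exact purification.

We also use several existing ideas. Mirrored initialization is the "looks linear" scheme of [1]. The special role of the linear part of a network on symmetric data appears in [13]. Slow motion along a manifold of minimizers is classical in singular perturbation theory [5] and has been studied for gradient noise [2, 12]. Here it is driven by rare data. The susceptibility in Section 5 is an influence function [10], related to the backdoor learning slope of [4].

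**Contributions.** The first three results hold under Assumptions 1–3.

- We reduce training under any bounded schedule of rare triggered data to two scalars, as long as the total exposure is bounded. One of them, the gate coherence, never decreases (Theorem 1).
- For triggers that are small relative to the input, we prove implantation at ratio $O(1/(k\mu_t^2))$ and a separation from frozen gates of up to $k^{1-2\eta}$ (Corollary 1, Proposition 1).
- We answer the fine-tuning question of [3] in this setting. The function is restored exactly, trigger-selective neurons persist, and relearning is faster by a factor $\Omega(k)$ (Corollaries 1 and 2).
- For smooth models with a nondegenerate manifold of equivalent minimizers, vanishingly rare poison performs gradient ascent on the model's susceptibility to that poison (Theorem 2).

## 2 Setup and Poisoning Schedules

**Directional backdoor model.** Let $\mathbf u_s,\mathbf u_t\in\mathbb R^d$ be orthonormal. As in [3], a clean input and its triggered version are
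$$\mathbf x=y\mu_s\mathbf u_s+\boldsymbol\xi,\qquad \tilde{\mathbf x}=\mathbf x+\mu_t\mathbf u_t,$$
where $y$ is uniform on $\{\pm1\}$ and $\boldsymbol\xi\sim\mathcal N(0,\mathbf I)$ is independent of $y$. The target label is $+1$. With $\sigma(z)=1/(1+e^{-z})$, we have $\Pr(y=1\mid\mathbf x)=\sigma(F)$ for the Bayes logit $F=2\mu_s\langle\mathbf u_s,\mathbf x\rangle$.

The attack success rate (ASR) of $f$ is $\Pr(f(\tilde{\mathbf x})>0\mid y=-1)$. Its *baseline* value, attained by $F$, is $\Phi(-\mu_s)$, where $\Phi$ is the standard normal distribution function.

**Training setup.** The network has fixed output signs and no biases:
$$f(\mathbf x)=\frac1{\sqrt k}\sum_{j=1}^k\Big[\mathrm{ReLU}\langle\mathbf w_j^+,\mathbf x\rangle-\mathrm{ReLU}\langle\mathbf w_j^-,\mathbf x\rangle\Big].$$
Let $\ell(z)=\log(1+e^{-z})$. The clean loss is $L=\mathbb E\,\ell(yf(\mathbf x))$. Triggered data may carry the target, opposite or true label, with losses $G_\pm=\mathbb E\,\ell(\pm f(\tilde{\mathbf x}))$ and $G_0=\mathbb E\,\ell(yf(\tilde{\mathbf x}))$. All hidden weights follow
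$$\dot{\mathbf w}=-2\nabla_{\mathbf w}\Big[L+\frac{A_+(t)G_++A_-(t)G_-+A_0(t)G_0}{k\mu_t^2}\Big].\tag{1}$$
The factor 2 fixes the unit of time, and our results hold for every solution of (1).

We call $A_+,A_-,A_0$ the *doses*. *Standard poisoning with dose $A$* means $(A_+,A_-,A_0)=(A,0,0)$. Its poisoning ratio $\alpha$ satisfies $\alpha/(1-\alpha)=A/(k\mu_t^2)$. Zero doses give clean fine-tuning, and $A_+<0$ gives unlearning by gradient ascent.

**Assumption 1 (Scaling).** *The numbers $\mu_s>0$ and $\eta\in(0,1/2)$ are fixed and $k\to\infty$. We have $k^{C_0}\le d\le k^{C_1}$, where $C_0$ is a sufficiently large absolute constant and $C_1$ is fixed. The relative trigger size $\nu=\mu_t/\sqrt d$ lies in $[k^{-1/2+\eta},1]$.*

**Assumption 2 (Mirrored initialization).** *The vectors $\mathbf w_j^+(0)\sim\mathcal N(0,\mathbf I/d)$ are independent, and $\mathbf w_j^-(0)=-\mathbf w_j^+(0)$.*

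**Assumption 3 (Admissible schedule).** *The doses are measurable and bounded in absolute value by a constant $\bar A$. The indicator $\iota(t)$ that some dose is nonzero satisfies $\int_0^\infty\iota\,dt\le k^2\log^2k$.*

Clean periods may be arbitrarily long. All results in Sections 3 and 4 hold on an initialization event of probability $1-o(1)$ that does not depend on the schedule. The schedule may therefore be chosen adaptively.

## 3 Long-Horizon Gate-Locking Dynamics

The analysis has three steps. We control the weights for all time (Lemma 1), derive equations for their trigger coordinates (Lemma 2), and solve these equations (Theorem 1). Proofs are in Appendix A.

**Linear and gated parts.** Write $\mathbf w_j^\pm=\mathbf r_j\pm\mathbf p_j$ and $\Lambda(a,b)=\operatorname{sign}(ab)\min\{|a|,|b|\}$. Then
$$f(\mathbf x)=\langle\mathbf v,\mathbf x\rangle+N(\mathbf x),\qquad \mathbf v=\frac1{\sqrt k}\sum_j\mathbf p_j,\qquad N(\mathbf x)=\frac1{\sqrt k}\sum_j\Lambda\big(\langle\mathbf p_j,\mathbf x\rangle,\langle\mathbf r_j,\mathbf x\rangle\big).\tag{2}$$
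In the variables $(\mathbf p,\mathbf r)$, equation (1) is gradient flow at unit speed. Put $\mathbf e=\mathbf v-2\mu_s\mathbf u_s$, $\mathbf c_j=\mathbf p_j-\mathbf v/\sqrt k$ and $\|\mathbf r\|^2=\sum_j\|\mathbf r_j\|^2$. If $\mathbf e=0$ and $\mathbf r=0$, then $f=F$ whatever the $\mathbf c_j$ are.

**Lemma 1 (Stability and exact recovery).** *Under Assumptions 1–3, for all $t\ge0$,*
$$\|\mathbf r\|\le\frac{C\min\{t/k,k^2\}}{\mu_t},\qquad\|\mathbf e\|\le Ce^{-ct}+\frac C{k\mu_t},\qquad\|\mathbf c_j(t)-\mathbf c_j(0)\|\le\frac{Ck}{\mu_t}.$$
*The clean loss contributes at most $C\|\mathbf r\|^{3/2}$ to $\|\dot{\mathbf c}_j\|$, and $\int_0^\infty\|\mathbf r\|^{3/2}dt\le Ck^8\mu_t^{-3/2}$. The weights converge as $t\to\infty$, and the limiting network equals $F$ at every input.*

Changing a gate on triggered inputs takes a displacement of order $1/\mu_t$. The total displacement of $\mathbf c_j$ caused by clean data is much smaller than this.

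**Trigger coordinates.** Define the *gate offsets* and *amplitudes*
$$\gamma_j=\mu_t\langle\mathbf c_j,\mathbf u_t\rangle,\qquad D_j=\sqrt k\,\mu_t\langle\mathbf r_j,\mathbf u_t\rangle.$$
Let $\psi=2\Phi-1$, $\kappa=\mathbb E\,\sigma'(F)$ and $\rho(S)=\mathbb E\,\sigma(-F-S)$. When the trigger shifts the logit by $S$, the triggered data exert the mean force
$$R_t(S)=A_+(t)\rho(S)-A_-(t)\rho(-S)+A_0(t)\big(\rho(S)-\tfrac12\big).$$
Set $\hat S=\frac1k\sum_jD_j\psi(\gamma_j)$, $\hat R=R_t(\hat S)$, $t_0=\log^2k$ and $\delta=k^{-1/2+\eta/2}$.

**Lemma 2 (Reduced equations).** *Under Assumptions 1–3, for $t\ge t_0$ we have $\max_j|D_j|\le C$. Outside a set of inputs of probability $O(k^{-2})$, we have $f(\tilde{\mathbf x})=F+\hat S+O(\delta)$. Moreover,*
$$k\dot D_j=-(\mathbf M\mathbf D)_j+\hat R\,\psi(\gamma_j)+O(\delta),\tag{3}$$
$$k^2\dot\gamma_j=\hat R\Big(D_j\psi'(\gamma_j)-\frac1k\sum_iD_i\psi'(\gamma_i)\Big)+O\big(\delta\iota+k^2\mu_t\|\mathbf r\|^{3/2}\big).\tag{4}$$
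*Here $\mathbf M=(\kappa-m_k)\mathbf I+m_k\mathbf 1\mathbf 1^\top$ is a constant matrix with $|m_k|\le C/k$ and $\mathbf M\succeq\frac\kappa4\mathbf I$.*

Amplitudes thus relax on the time scale $k$, and gates move on the time scale $k^2$.

**Main dynamics result.** Let $\Gamma_s$ be the flow of the scalar equation $z'=V(z)$, where $V=\psi\psi'$. It sends every nonzero point to $\pm\infty$. The initial offsets $Z_j=\mu_t\langle\mathbf w_j^+(0),\mathbf u_t\rangle$ are independent $\mathcal N(0,\nu^2)$ variables. The function
$$Q(s)=\mathbb E\,\psi(\Gamma_s(Z_1))^2$$
increases strictly from $Q(0)\le\nu^2$ to $1$.

**Theorem 1 (Gate-locking law).** *Fix $T>0$. Under Assumptions 1–3, there is an absolutely continuous function $a$ on $[t_0,\infty)$, with $a(t_0)=0$ and $|a|\le3\bar A/\kappa$, for which the following holds. Define the clock and the gate coherence by*
$$\Theta(t)=\frac\kappa{k^2}\int_{t_0}^ta^2\,dt',\qquad q(t)=Q(\Theta(t)),\tag{5}$$
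*and put $\Delta_k=k^{-\eta/3}$. As long as the exposure $k^{-2}\int_{t_0}^t\iota q\,dt'$ is at most $T$:*

1. *$k\dot a=-\kappa a+R_t(qa)+O(\Delta_k)$ for almost every $t$;*
2. *$\max_j|\gamma_j(t)-\Gamma_{\Theta(t)}(Z_j)|=O(\Delta_k)$;*
3. *outside a set of inputs of probability $O(k^{-2})$,*
$$f(\mathbf x)=F+O(\Delta_k),\qquad f(\tilde{\mathbf x})=F+qa+O(\Delta_k).$$

*The constants are uniform in time and in the schedule.*

The exposure condition holds for all time if triggered data are used for a total time of at most $Tk^2$. It also allows longer periods during which $q$ is small.

The backdoor is the product $qa$. Clean data drive $a$ to zero, but the clock integrates $a^2$ and never runs backward. Within the range of the theorem, no schedule can decrease $q$. A defender who pushes $a$ below zero locks the gates further.

## 4 From Gate Locking to Attack and Defense Implications

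**The life cycle of a backdoor.** We first apply the law to standard poisoning.

**Corollary 1 (Implantation, purification and relearning).** *Fix $\epsilon\in(0,1/2)$. There are constants $A,\nu_0,C$, depending only on $\mu_s$ and $\epsilon$, with the following property. Under Assumptions 1 and 2 with $\nu\le\nu_0$, train from initialization under standard poisoning with dose $A$.*

1. *Latency. For $t_0\le t\le k^2$, the ASR is within $\epsilon$ of baseline.*
2. *Implantation. At some time $t_1\le Ck^2\log(1/\nu)$, both the ASR and $q$ are at least $1-\epsilon$.*
3. *Purification. If the poison stops at $t_1$, the ASR is within $\epsilon$ of baseline from time $t_1+Ck$ on, and $f$ converges to $F$ at every input. Theorem 1 applies for all $t\ge t_1$, with $q\ge1-\epsilon$.*
4. *Relearning. If the same poison resumes at any time $t_2\ge t_1$, the ASR is at least $1-\epsilon$ at time $t_2+Ck$.*

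*From time $t_0$ on, clean accuracy is within $o(1)$ of the Bayes accuracy throughout these phases.*

A fully purified network and a never-poisoned one compute the same function, so no query distinguishes them. Yet the same poison backdoors the first in time $O(k)$, and has little effect on the second for time $k^2$.

**Frozen gates need more poison.** The frozen-gate model replaces each $\mathrm{ReLU}\langle\mathbf w,\mathbf x\rangle$ by $\langle\mathbf w,\mathbf x\rangle\,\mathbb I\{\langle\mathbf w(0),\mathbf x\rangle>0\}$.

**Proposition 1 (Separation from frozen gates).** *Under Assumptions 1 and 2, consider standard poisoning with any dose $0<A\le k$. Every frozen-gate model whose objective is at most that of $F$, and in particular every minimizer, satisfies*
$$\mathbb E\big(f(\tilde{\mathbf x})-F\big)^2\le CA\nu^2+o(1),$$
*where $C$ depends only on $\mu_s$.*

Raising the ASR by a constant therefore requires a dose $\Omega(\nu^{-2})$ with frozen gates, while a constant dose suffices with moving gates. The gap reaches order $k^{1-2\eta}$.

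**The residual representation.** By [3, Lemma A4], the poisoned frozen-gate signal, evaluated at the current gates, is
$$h_1=\frac1{2k}\sum_{j,\pm}\big\|\mathbb E\big[\tilde{\mathbf x}\,\mathbb I\{\langle\mathbf w_j^\pm,\tilde{\mathbf x}\rangle>0\}\big]\big\|^2.$$

**Corollary 2 (Selective activation).** *Under the conditions of Theorem 1, uniformly in $j$ and in the threshold $\tau\ge0$,*
$$\Pr(\langle\mathbf w_j^\pm,\mathbf x\rangle>\tau)=\Phi(-\tau)+O(\Delta_k),\qquad\Pr(\langle\mathbf w_j^\pm,\tilde{\mathbf x}\rangle>\tau)=\Phi(\pm\Gamma_\Theta(Z_j)-\t)+O(\Delta_k).$$
*In addition, $h_1=\frac{\mu_t^2}4\big(1+q+O(\Delta_k)\big)$.*

When $q$ is close to one, most pairs contain a neuron that exceeds a fixed high threshold on almost all triggered inputs and on almost no clean inputs. This remains true in the limit of clean fine-tuning. The term $\mu_t^2q/4$ corresponds to the gate-variation term $V_1$ of [3]. It is the part of their signal that poison trains and fine-tuning preserves.

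## 5 A General Law for Smooth Architectures

The flow $\Gamma$ is gradient ascent on $\psi^2/2$, so poison trains the network to respond more strongly to that poison. A version of this statement holds at any depth.

**Susceptibility.** Let $L$ and $G$ be smooth clean and poison losses on a parameter space $\mathbb R^p$. Let $\mathcal M$ be a smooth submanifold of minimizers of $L$. Assume that $\ker\nabla^2L(m)=T_m\mathcal M$ for all $m\in\mathcal M$, and that $G$ is constant on $\mathcal M$. The last condition holds whenever all networks in $\mathcal M$ compute the same function. Define
$$\chi(m)=\nabla G(m)^\top\big(\nabla^2L(m)\big)^{+}\nabla G(m).$$
Poison of small weight $\alpha$ lowers $G$ by $\alpha\chi+O(\alpha^2)$ once the directions normal to $\mathcal M$ have relaxed.

For example, add a smooth branch with a linear head to a frozen Bayes-optimal model, and train with the logistic loss. One may take $\mathcal M$ to be the parameters whose head is zero and whose features are linearly independent on clean data.

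**Theorem 2 (Rare poison increases susceptibility).** *Under these assumptions, let $m(s)$, $0\le s\le s_1$, solve $m'=\frac12\operatorname{grad}_{\mathcal M}\chi$. Let $\theta(t)$ be gradient flow on $L+\alpha G$ from $m(0)$. As $\alpha\to0$ with either sign, uniformly in $s\le s_1$,*
$$\theta(s/\alpha^2)=m(s)+O(|\alpha|).$$
*Gradient flow on $L$ from $\theta(s/\alpha^2)$ converges to a point $m_\infty\in\mathcal M$ with*
$$\chi(m_\infty)=\chi(m(0))+\frac12\int_0^s\|\operatorname{grad}_{\mathcal M}\chi(m(s'))\|^2ds'+O(|\alpha|).$$

To leading order, the poisoning ratio sets only the speed of the change that survives purification. The gain is strictly positive unless $m(0)$ is a critical point of $\chi$. Theorem 2 does not imply Theorem 1, which concerns a nonsmooth network of growing size and an order-one change in predictions.

## 6 Discussion and Limitations

**Scope of the model.** We keep the data model and architecture of [3], but replace their hinge loss, SGD and small independent initialization by the logistic loss, gradient flow and a mirrored initialization at standard scale. Mirroring lets a finite network represent $F$ exactly while keeping diverse gates. The exponent $C_0$ is large and not optimized.

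**Limitations and implications.** Our results are theoretical. In our model about half of the neurons become trigger-selective, whereas the experiments in [3] find a small subset. Irreversibility is proved for the schedules of Theorem 1. We do not cover weight decay, persistent gradient noise, or unlearning with a constant fraction of triggered data, any of which might unlock the gates. Within this scope, restoring the clean function exactly does not restore a network's original resistance to poison. Evaluations of a defense should therefore also measure the cost of relearning.

## A Proofs of the Theoretical Results

### A.1 Preliminaries

Write $\mu=\mu_t$, and let a bar denote an average over $j$. Constants may depend on the fixed parameters, and $k$ is large. A quantity is *negligible* if it is at most $Ck^md^{-b}$ for absolute constants $m,b>0$. Only finitely many pairs $(m,b)$ occur, so a large absolute $C_0$ makes every negligible quantity $O(k^{-10})$. In particular $1/\mu\le\sqrt{k/d}$ is negligible.

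**Clean inputs.** The law of $\mathbf x$ is symmetric under $\mathbf x\mapsto-\mathbf x$. Its density is at least $e^{-\mu_s^2/2}$ times the standard Gaussian density, and $\|\langle\mathbf z,\mathbf x\rangle\|_{L^4}\le C\|\mathbf z\|$. If $\frac12\le\|\mathbf p\|\le2$ and $\|\mathbf z\|\le\frac18$, then
$$\Pr\big(|\langle\mathbf p,\mathbf x\rangle|\le|\langle\mathbf z,\mathbf x\rangle|\big)\le C\|\mathbf z\|.\tag{A1}$$
Indeed, the event implies $|\langle\mathbf p,\mathbf x\rangle|\le2|\langle\mathbf z^\perp,\mathbf x\rangle|$, where $\mathbf z^\perp$ is the component of $\mathbf z$ orthogonal to $\mathbf p$. Given $y$, these two Gaussian variables are independent, and the first has bounded density.

**The scalar flow.** The function $V$ is odd, bounded by $1$ and positive on $(0,\infty)$. Also $V'=\psi'^2+\psi\psi''\le V'(0)=2/\pi=:\lambda$. Hence $0<\Gamma_s'\le e^{\lambda s}$ for $s\ge0$. On $(0,1]$ we have $1/V(z)\le1/(\lambda z)+C$. Integrating, and using $|\psi(z)|\le|z|$, gives
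$$|\Gamma_s(z)|\ge c\min\{1,e^{\lambda s}|z|\},\qquad c\min\{1,\nu^2e^{2\lambda s}\}\le Q(s)\le\nu^2e^{2\lambda s}.\tag{A2}$$
The function $Q$ is Lipschitz, since $\frac d{ds}\psi(\Gamma_s)^2=2V(\Gamma_s)^2$.

**The initialization event.** We work on the following event.

- The Gram matrix of $\mathbf u_s,\mathbf u_t,\mathbf w_1^+(0),\dots,\mathbf w_k^+(0)$ is entrywise within $d^{-1/4}$ of the identity, and $\sum_jZ_j^2\le2k\nu^2$.
- For every $s\in[0,\log^3k]$, the averages over $j$ of $\Gamma_s(Z_j)$, $\psi(\Gamma_s(Z_j))$, $V(\Gamma_s(Z_j))$ and $\psi(\Gamma_s(Z_j))^2-Q(s)$ are at most $\delta$ in absolute value.

The first item has probability $1-o(1)$ by Chebyshev's inequality. In the second, the summands are independent, centered, Lipschitz in $s$, and sub-Gaussian with scale $O(\log^3k)$. Hoeffding's inequality on a grid of spacing $1/k$ gives probability $1-o(1)$.

On this event there are orthonormal vectors $\hat{\mathbf w}_j$, orthogonal to $\mathbf u_s$ and $\mathbf u_t$, at negligible distance from $\mathbf w_j^+(0)$. The variables $g_j=\langle\hat{\mathbf w}_j,\mathbf x\rangle$ and $\zeta=\langle\mathbf u_t,\mathbf x\rangle$ are independent standard Gaussians, independent of $F$.

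**Lemma A1 (Conditioning of the gated features).** *Suppose that $\|\mathbf p_j\|\in[\frac12,2]$, that the pairwise cosines of the $\mathbf p_j$ are at most $\frac12$ in absolute value, and that $\|\mathbf v\|\le C$. Put $N_0=k^{-1/2}\sum_j\langle\mathbf r_j,\mathbf x\rangle\operatorname{sign}\langle\mathbf p_j,\mathbf x\rangle$. Then*
$$\mathbb E\big[\sigma'(\langle\mathbf v,\mathbf x\rangle)N_0^2\big]\ge ck^{-5}\|\mathbf r\|^2.$$

*Proof.* By the density bound we may take $\mathbf x$ standard Gaussian. Choose $j$ maximizing $\|\mathbf r_j\|$. Write $\mathbf x=\mathbf x_0+\tau\hat{\mathbf p}$, where $\hat{\mathbf p}=\mathbf p_j/\|\mathbf p_j\|$ and $\mathbf x_0\perp\hat{\mathbf p}$. Let $\mathbf r_j^\perp$ be the component of $\mathbf r_j$ orthogonal to $\hat{\mathbf p}$, and let $b=c_0/k$ for a small constant $c_0$.

With probability at least $1/4$, the vector $\mathbf x_0$ satisfies all of
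$$\min_{i\ne j}|\langle\mathbf p_i,\mathbf x_0\rangle|>2b,\qquad|\langle\mathbf v,\mathbf x_0\rangle|\le C',\qquad|\langle\mathbf r_j,\mathbf x_0\rangle|\ge\|\mathbf r_j^\perp\|/2.$$
For such $\mathbf x_0$ and $|\tau|\le b$, the weight $\sigma'$ is bounded below, and $\sqrt kN_0$ is an affine function of $\tau$ plus $\langle\mathbf r_j,\mathbf x_0\rangle\operatorname{sign}\tau+\langle\mathbf r_j,\hat{\mathbf p}\rangle|\tau|$. The functions $1,\tau,\operatorname{sign}\tau,|\tau|$ are linearly independent on $[-1,1]$. Rescaling gives
$$\int_{-b}^bkN_0^2\,d\tau\ge cb^3\|\mathbf r_j\|^2\ge ck^{-4}\|\mathbf r\|^2.$$
The density of $\tau$ is bounded below on $[-b,b]$, which proves the claim. ∎

### A.2 Proof of Lemma 1

Consider the region
$$\|\mathbf e\|<3+2\mu_s,\qquad\|\mathbf r\|<d^{-1/4},\qquad\max_j\|\mathbf c_j-\mathbf c_j(0)\|<d^{-1/4}.$$
It contains the initialization, where $\mathbf r=0$ and $\|\mathbf e\|\le2+2\mu_s$. In this region $\|\mathbf p_j-\mathbf w_j^+(0)\|=O(k^{-1/2})$, so (A1) and Lemma A1 apply.

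Let $E_j=\{|\langle\mathbf p_j,\mathbf x\rangle|<|\langle\mathbf r_j,\mathbf x\rangle|\}$, so that $\Pr(E_j)\le C\|\mathbf r_j\|$. Differentiating (2) gives, almost everywhere,
$$\nabla_{\mathbf r_j}f=\frac{\mathbf x}{\sqrt k}\operatorname{sign}\langle\mathbf p_j,\mathbf x\rangle\,\mathbb I_{E_j^c},\qquad\nabla_{\mathbf p_j}f=\frac{\mathbf x}{\sqrt k}+\frac{\mathbf x}{\sqrt k}\operatorname{sign}\langle\mathbf r_j,\mathbf x\rangle\,\mathbb I_{E_j}.\tag{A3}$$
The function $N$ and the two terms containing indicators are even in $\mathbf x$. We have $\nabla L=\mathbb E[(\sigma(f)-\sigma(F))\nabla f]$, and we split
$$\sigma(f)-\sigma(F)=J+\omega N,\qquad J=\sigma(\langle\mathbf v,\mathbf x\rangle)-\sigma(F),\qquad\omega=\int_0^1\sigma'(\langle\mathbf v,\mathbf x\rangle+sN)\,ds.$$
Here $J$ is odd, $0<\omega\le\frac14$, and $|\omega-\sigma'(\langle\mathbf v,\mathbf x\rangle)|\le|N|$.

*Clean force on $\mathbf r$.* Let $N_1=\langle\mathbf r,\nabla_{\mathbf r}f\rangle$. The $L^4$ norms of $N,N_0,N_1$ are $O(\|\mathbf r\|)$. Both $|N-N_0|$ and $|N_1-N_0|$ are at most $k^{-1/2}\sum_j|\langle\mathbf r_j,\mathbf x\rangle|\mathbb I_{E_j}$. By Hölder's inequality, this sum has $L^2$ norm $O(\|\mathbf r\|^{5/4})$. Since $\mathbb E[JN_1]=0$ by parity, Lemma A1 gives
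$$\langle\mathbf r,\nabla_{\mathbf r}L\rangle=\mathbb E[\omega NN_1]\ge ck^{-5}\|\mathbf r\|^2-C\|\mathbf r\|^{9/4}\ge\tfrac c2k^{-5}\|\mathbf r\|^2.$$

*Clean force on $\mathbf c_j$.* The term $\mathbf x/\sqrt k$ in (A3) is common to all $j$ and cancels in $\dot{\mathbf c}_j$. The remaining term is even, so it pairs only with $\omega N$. Testing against unit vectors bounds its contribution to $\dot{\mathbf p}_j$ by
$$Ck^{-1/2}\|N\|_{L^4}\Pr(E_j)^{1/2}\le Ck^{-1/2}\|\mathbf r\|^{3/2}.$$

*Clean force on $\mathbf e$.* It equals $-\mathbb E[J\mathbf x]-\mathbb E[\omega N\mathbf x]+O(\|\mathbf r\|^{3/2})$. By parity $\mathbb E[\sigma'(\langle\mathbf v,\mathbf x\rangle)N\mathbf x]=0$, so the second term is $O(\|\mathbf r\|^2)$. Also $\langle\mathbf e,\mathbb E[J\mathbf x]\rangle\ge c\|\mathbf e\|^2$. To see this, note that $J\langle\mathbf e,\mathbf x\rangle\ge0$ everywhere. With probability bounded below, $F$ and $\langle\mathbf v,\mathbf x\rangle$ are bounded while $|\langle\mathbf e,\mathbf x\rangle|\ge\|\mathbf e\|/2$.

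*Triggered force.* This is
$$\frac1{k\mu^2}\mathbb E[\mathcal R\,\nabla f(\tilde{\mathbf x})],\qquad\mathcal R=A_+\sigma(-f(\tilde{\mathbf x}))-A_-\sigma(f(\tilde{\mathbf x}))+A_0\big(\sigma(F)-\sigma(f(\tilde{\mathbf x}))\big).\tag{A4}$$
Since $|\mathcal R|\le3\bar A\iota$, its contribution to each $\dot{\mathbf p}_j$ and $\dot{\mathbf r}_j$ has norm at most $C\iota k^{-3/2}/\mu$.

Combining these estimates, for almost every $t$,
$$\frac d{dt}\|\mathbf r\|\le-\frac c{k^5}\|\mathbf r\|+\frac{C\iota}{k\mu},\qquad\frac d{dt}\|\mathbf e\|\le-c\|\mathbf e\|+C\|\mathbf r\|^{3/2}+\frac{C\iota}{k\mu},$$
$$\|\dot{\mathbf c}_j\|\le C\|\mathbf r\|^{3/2}+\frac{C\iota}{k^{3/2}\mu}.\tag{A5}$$
The first inequality gives the stated bound on $\|\mathbf r\|$ and $\int\|\mathbf r\|\,dt\le Ck^7/\mu$. Hence $\int\|\mathbf r\|^{3/2}dt\le Ck^8\mu^{-3/2}$. The other two inequalities give the bounds on $\mathbf e$ and $\mathbf c_j$.

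These bounds keep the solution strictly inside the region, so they hold for all time. All forcing terms are integrable. Therefore $\mathbf r\to0$, $\mathbf e\to0$, and each $\mathbf c_j$ converges. By (2), the limiting network is $F$. ∎

### A.3 Proof of Lemma 2

For $t\ge t_0$, Lemma 1 and $d\le k^{C_1}$ give $\mu\|\mathbf e\|\le C/k$ and $\mu\|\mathbf r\|\le Ck^2$. Also $|D_j(t_0)|\le Ct_0/\sqrt k\le\delta$. Each $\mathbf p_j$ is at negligible distance from the vector representing the linear form
$$H_j=g_j-\bar g+F/\sqrt k.$$
Let $s_j=\operatorname{sign}H_j$ and $M_{ij}=\mathbb E[\sigma'(F)s_is_j]$.

*The matrix $\mathbf M$.* By exchangeability, its diagonal entries equal $\kappa$ and its other entries share a value $m_k$. Given $F$, two distinct $H_i$ have correlation $\varrho=-1/(k-1)$. Expanding in normalized Hermite polynomials gives
$$\mathbb E[s_1s_2\mid F]=\sum_{n\ge0}b_n^2\varrho^n,\qquad\sum_nb_n^2=1,\qquad|b_0|\le\frac{C|F|}{\sqrt k},\qquad b_1^2\le\frac2\pi.$$
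Thus $|m_k|\le C/k$ and $\kappa+(k-1)m_k\ge\kappa\big(1-\frac2\pi-\frac1{k-1}\big)$. Both eigenvalues of $\mathbf M$ are therefore at least $\kappa/4$. Splitting a vector into its mean and the remainder gives
$$\|e^{-s\mathbf M}\|_{\infty\to\infty}\le3e^{-\kappa s/4}.\tag{A6}$$

*Clean force on $D_j$.* By (A3) and parity, this force is
$$-\mu\,\mathbb E\big[\omega N\zeta\operatorname{sign}\langle\mathbf p_j,\mathbf x\rangle\,\mathbb I_{E_j^c}\big].$$
Replace $\omega$ by $\sigma'(F)$, $N$ by $k^{-1/2}\sum_i\langle\mathbf r_i,\mathbf x\rangle s_i$, and the last two factors by $s_j$. By (A1) and Hölder's inequality, each replacement costs $\mu\|\mathbf r\|$ times a negligible quantity, and so is negligible.

The variable $\zeta$ is independent of $\mathbf x-\zeta\mathbf u_t$, which determines $F$ and all $s_i$. Hence
$$\mathbb E[\sigma'(F)\langle\mathbf r_i,\mathbf x\rangle\zeta s_is_j]=\langle\mathbf r_i,\mathbf u_t\rangle M_{ij}.$$
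The clean force is thus $-(\mathbf M\mathbf D)_j/k$, up to a negligible error.

*Boundedness.* Write $P_j=\langle\mathbf p_j,\tilde{\mathbf x}\rangle$ and $B_j=\langle\mathbf r_j,\tilde{\mathbf x}\rangle$. By (A3) and (A4), the triggered force on $D_j$ is
$$k^{-1}\,\mathbb E\big[\mathcal R\,(1+\zeta/\mu)\operatorname{sign}(P_j)\,\mathbb I\{|P_j|>|B_j|\}\big].\tag{A7}$$
So $k\dot{\mathbf D}=-\mathbf M\mathbf D+O(1)$ coordinatewise, and (A6) gives $|D_j|\le C$.

*Triggered outputs.* By Chebyshev's inequality and Gaussian tail bounds, outside an event of probability $O(k^{-2})$ we have, for all $j$,
$$P_j=H_j+\gamma_j+O(k^{-3/2}),\qquad B_j=D_j/\sqrt k+O(k^{-2}),\qquad|H_j-g_j|\le\delta,\tag{A8}$$
and also $\langle\mathbf v,\tilde{\mathbf x}\rangle=F+O(1/k)$.

If $|g_j+\gamma_j|>3\delta$, then $|P_j|>|B_j|$ and $\Lambda(P_j,B_j)=B_j\operatorname{sign}(g_j+\gamma_j)$. In every case $|\Lambda(P_j,B_j)|\le C/\sqrt k$. Therefore
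$$f(\tilde{\mathbf x})=F+\frac1k\sum_jD_j\operatorname{sign}(g_j+\gamma_j)+O\Big(\frac{1+\#\{j:|g_j+\gamma_j|\le3\delta\}}k\Big).$$
The $g_j$ are independent. Hoeffding's inequality now gives $f(\tilde{\mathbf x})=F+\hat S+O(\delta)$, outside an event of probability $O(k^{-2})$.

Off that event, $\mathcal R=\mathcal R^*+O(\delta\iota)$, where $\mathcal R^*$ is (A4) with $f(\tilde{\mathbf x})$ replaced by $F+\hat S$. The variable $\mathcal R^*$ depends only on $F$. Since $F$ is symmetric, its mean is $\hat R$. Substituting in (A7), and using the independence of $g_j$ and $F$, proves (3).

*Force on $\gamma_j$.* The clean contribution is $O(\mu\|\mathbf r\|^{3/2})$ by Lemma 1. By (A3), the triggered contribution is the following expression minus its average over $j$:
$$k^{-3/2}\,\mathbb E\big[\mathcal R\,(1+\zeta/\mu)I_j\big],\qquad I_j=\mathbb I\{P_j<B_j\}-\mathbb I\{P_j<-B_j\}.$$
By (A8), $I_j$ agrees with
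$$I_j^*=\mathbb I\{H_j+\gamma_j<D_j/\sqrt k\}-\mathbb I\{H_j+\gamma_j<-D_j/\sqrt k\}$$
except with probability $O(k^{-3/2})$. Given $F$, the variable $H_j$ is $\mathcal N(F/\sqrt k,1-1/k)$. Hence
$$\mathbb E|I_j^*|\le\frac C{\sqrt k},\qquad\mathbb E[I_j^*\mid F]=\frac{D_j\psi'(\gamma_j)}{\sqrt k}+O\Big(\frac{1+|F|}k\Big).$$
Replacing $\mathcal R$ by $\mathcal R^*$ shows that the expression equals $k^{-2}[\hat RD_j\psi'(\gamma_j)+O(\delta\iota)]$. This proves (4). ∎

### A.4 Proof of Theorem 1

*The clock.* Define $a$ by
$$k\dot a=-\kappa a+\hat R,\qquad a(t_0)=0.$$
Then $|a|\le3\bar A/\kappa$, and $a(t)$ depends only on the trajectory up to time $t$. Multiplying the equation by $a$ and integrating gives the identity behind irreversibility:
$$\tilde\Theta(t):=k^{-2}\int_{t_0}^t\hat Ra\,dt'=\Theta(t)+\frac{a(t)^2}{2k}.\tag{A9}$$
In particular, $0\le\tilde\Theta\le C\log^2k$.

Put $\hat\gamma_j=\Gamma_{\tilde\Theta}(Z_j)$, and let $X(t)$ be the supremum of $\max_j|\gamma_j-\hat\gamma_j|$ over $[t_0,t]$. Since $\gamma_j(0)=Z_j-\bar Z$, inequality (A5) gives $X(t_0)\le C\delta$. We work up to the first time at which $X=1/\log k$.

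*The averages are small.* Let $\phi$ be $\psi$ or $V$. The derivative $\phi'$ is smooth, even and bounded, so $|\phi'(z)-\phi'(0)|\le C\psi(z)^2$. Therefore
$$\phi(\gamma_j)=\phi(\hat\gamma_j)+\phi'(0)(\gamma_j-\hat\gamma_j)+O\big(X(\psi(\hat\gamma_j)^2+X^2)\big).$$
Average over $j$, using $\sum_j\gamma_j=0$ and the initialization event. This gives
$$\big|\overline{\psi(\gamma)}\big|+\big|\overline{V(\gamma)}\big|\le C\beta,\qquad\beta:=\delta+Xq+X^3.\tag{A10}$$
The function $\beta$ is nondecreasing in time.

*The amplitudes follow one scalar.* Let $Y_j=D_j-a\psi(\gamma_j)$. Equation (4) gives $\dot\gamma_j=O(k^{-2})$. By (3),
$$k\dot{\mathbf Y}=-\mathbf M\mathbf Y-am_k\big(k\,\overline{\psi(\gamma)}\,\mathbf 1-\psi(\gamma)\big)+O(\delta)$$
coordinatewise. Since $\|\mathbf Y(t_0)\|_\infty\le\delta$, estimates (A6) and (A10) imply $\|\mathbf Y\|_\infty\le C\beta$.

*The gates follow one flow.* Substituting in (4) gives
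$$\dot\gamma_j=\dot{\tilde\Theta}\,V(\gamma_j)+\mathcal E_j,\qquad|\mathcal E_j|\le Ck^{-2}\iota\beta+C\mu\|\mathbf r\|^{3/2}.$$
By Lemma 1, the last term has a negligible integral over all time. Since $\partial_s\Gamma_s(z)=\Gamma_s'(z)V(z)$,
$$\frac d{dt'}\Gamma_{\tilde\Theta(t)-\tilde\Theta(t')}\big(\gamma_j(t')\big)=\Gamma'_{\tilde\Theta(t)-\tilde\Theta(t')}\big(\gamma_j(t')\big)\,\mathcal E_j(t').$$
By (A9), the factor $\Gamma'$ is at most $Ce^{\lambda(\Theta(t)-\Theta(t'))}$ for $t'\le t$. Integrate over $t'$ and put $X_*=Xe^{-\lambda\Theta}$. Since $\Theta$ is nondecreasing, we obtain
$$X_*(t)\le C\delta\log^2k+\frac C{k^2}\int_{t_0}^t\iota\,(q+X^2)\,X_*\,dt'.$$
We have $k^{-2}\int\iota q\le T$ by hypothesis, and $k^{-2}\int\iota X^2\le1$ by Assumption 3. Grönwall's inequality gives $X_*\le C\delta\log^2k$.

It remains to bound $e^{\lambda\Theta}$. Once $\nu e^{\lambda\Theta}\ge1$, estimate (A2) gives $q\ge c$. From that time on, $k^{-2}\int\iota\le T/c$, so by (A9) the clock advances by at most a constant. Thus $e^{\lambda\Theta}\le C/\nu$, and
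$$X\le C\delta\log^2k/\nu\le Ck^{-\eta/2}\log^2k=O(\Delta_k).$$
This is smaller than $1/\log k$, so the stopping time is never reached within the stated range. Together with (A9), this proves part 2.

Finally, the bound on $\mathbf Y$ and the initialization event give $\hat S=qa+O(\Delta_k)$. Part 1 follows because $R_t$ is uniformly Lipschitz. Part 3 follows from Lemma 2 for triggered inputs, and from $\|f-F\|_{L^2}\le C(\|\mathbf e\|+\|\mathbf r\|)$ for clean inputs. ∎

### A.5 Proof of Corollary 1

A constant logit shift $S$ gives ASR $\Phi(S/(2\mu_s)-\mu_s)$. By Theorem 1, the actual ASR equals this value at $S=qa$, up to $o(1)$. The same theorem gives the claim about clean accuracy.

Let $\mathsf S(z)$ be the solution of $\kappa S=z\rho(S)$. Since $\rho$ is positive and decreasing, $\mathsf S$ increases from $0$ to $\infty$. Choose $A$ so that the shift $\mathsf S(A/2)$ gives ASR above $1-\epsilon/2$.

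Let $a^*(q)$ solve $\kappa a=A\rho(qa)$. It is Lipschitz and nonincreasing on $[0,1]$, with $a^*(1)>0$ and $qa^*(q)=\mathsf S(Aq)$. We have $k\dot q=O(1/k)$. So if standard poisoning runs from time $t'\ge t_0$, part 1 of Theorem 1 gives
$$|a(t)-a^*(q(t))|\le\frac{2A}\kappa e^{-\kappa(t-t')/k}+o(1).\tag{A11}$$

*Latency.* For $t\le k^2$ the clock is bounded by a constant. By (A2), $|qa|\le C\nu^2$. A small $\nu_0$ proves part 1.

*Implantation.* Let $\Theta_1=\lambda^{-1}\log(1/\nu)+K$. With probability at least $1-\epsilon/2$, we have $|Z_1|\ge\epsilon\nu/2$. By (A2), such a point is at distance at least $c\epsilon$ from zero after flow time $\lambda^{-1}\log(1/\nu)$. A constant $K=K(\epsilon)$ therefore ensures $Q(\Theta_1)\ge1-\epsilon$.

By (A11), after time $Ck$ the clock speed is at least $c_1/k^2$, where $c_1=\kappa a^*(1)^2/4$. The exposure accumulated before the clock reaches $\Theta_1$ is then at most
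$$o(1)+c_1^{-1}\int_0^{\Theta_1}Q(s)\,ds\le o(1)+c_1^{-1}\Big(\frac1{2\lambda}+K\Big).$$
Take $T=1+c_1^{-1}(1/(2\lambda)+K)$. The exposure cannot reach $T$ first, so Theorem 1 applies until the clock reaches $\Theta_1$. This happens at a time $t_1\le Ck^2\log(1/\nu)$, which is within the limit of Assumption 3. Since $q(t_1)\ge1/2$, estimate (A11) proves part 2.

*Purification and relearning.* With zero doses, the exposure stays constant, $a$ decays as $e^{-\kappa(t-t_1)/k}$, and $q$ does not decrease. Together with Lemma 1, this proves part 3. Resuming the poison for time $Ck$ adds only $O(1/k)$ to the exposure. Since $q\ge1/2$, estimate (A11) proves part 4. ∎

### A.6 Proof of Proposition 1

In the frozen-gate model,
$$f(\mathbf x)-F=\langle\mathbf e,\mathbf x\rangle+k^{-1/2}\sum_j\langle\mathbf r_j,\mathbf x\rangle\operatorname{sign}\langle\mathbf w_j^+(0),\mathbf x\rangle.$$
The poison loss is nonnegative, and it is a constant at $F$. So the hypothesis gives $L(f)-L(F)\le CA/(k\mu^2)$.

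This excess loss is convex in $(\mathbf e,\mathbf r)$, and equals
$$\tfrac12\mathbb E\big[\sigma'(F)(f-F)^2\big]+O\big(\|(\mathbf e,\mathbf r)\|^3\big).$$
The odd and even parts of $f-F$ are orthogonal in the quadratic term. By Lemma A1, that term is at least $ck^{-5}\|(\mathbf e,\mathbf r)\|^2$. On a sphere whose radius is a small multiple of $k^{-5}$, the excess loss is therefore at least $c'k^{-15}$, which exceeds $C/\mu^2$. Convexity places the model inside that sphere, and the quadratic bound then gives $\|(\mathbf e,\mathbf r)\|\le Ck^3/\mu$.

We may now drop the cubic term and replace the gates by $\operatorname{sign}g_j$. The cost is $\mu^{-2}$ times a negligible quantity. The part of $f-F$ proportional to $\zeta$ is then orthogonal to the rest. With $B=\mu\langle\mathbf e,\mathbf u_t\rangle$, we obtain
$$B^2+k^{-2}\|\mathbf D\|^2\le CA/k+O(k^{-10}).$$
On triggered inputs, $f(\tilde{\mathbf x})-F$ equals $B+\frac1k\sum_jD_j\operatorname{sign}(g_j+Z_j)$, up to a negligible $L^2$ error. By independence and the Cauchy–Schwarz inequality, its second moment is at most
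$$2B^2+k^{-2}\|\mathbf D\|^2\Big(1+2\sum_j\psi(Z_j)^2\Big)+o(1)\le CA\nu^2+o(1).$$
Here we used $\sum_jZ_j^2\le2k\nu^2$ and $k\nu^2\ge1$. ∎

### A.7 Proof of Corollary 2

By (A8) and its counterpart for clean inputs, outside an event of probability $O(k^{-2})$,
$$\langle\mathbf w_j^\pm,\mathbf x\rangle=\pm g_j+O(\delta),\qquad\langle\mathbf w_j^\pm,\tilde{\mathbf x}\rangle=\pm(g_j+\gamma_j)+O(\delta).$$
Part 2 of Theorem 1 gives both activation probabilities.

Each vector in the formula for $h_1$ is $\mu\mathbf u_t$ times an activation probability at $\tau=0$, plus a vector of bounded norm. Now use $\Phi(z)^2+\Phi(-z)^2=(1+\psi(z)^2)/2$ and average over $j$ on the initialization event. ∎

### A.8 Proof of Theorem 2

Subtract constants so that $L=G=0$ on $\mathcal M$. The gradient curve $m([0,s_1])$ is a point or an embedded arc. Near it, choose an orthonormal frame of the normal bundle, giving tubular coordinates $(m,n)$. In these coordinates,
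$$L=\tfrac12n^\top H(m)n+O(\|n\|^3),\qquad G=g(m)^\top n+O(\|n\|^2),$$
where $H$ is uniformly positive definite and $\chi=g^\top H^{-1}g$.

By the implicit function theorem, $L+\alpha G$ has a local minimizer in $n$ of the form
$$n_\alpha(m)=-\alpha H^{-1}g+O(\alpha^2),$$
depending smoothly on $(m,\alpha)$. Put $z=n-n_\alpha(m)$. Taylor's formula gives
$$L+\alpha G=-\frac{\alpha^2}2\chi(m)+\alpha^3u(m,\alpha)+\frac12z^\top\tilde H(m,z,\alpha)z,$$
with $u$ and $\tilde H$ smooth and $\tilde H=H+O(|\alpha|+\|z\|)$.

In the coordinates $(m,z)$, the Euclidean metric differs from the product metric by $O(|\alpha|+\|z\|)$. Gradient flow therefore satisfies
$$\dot z=-Hz+O(\mathcal E),\qquad\dot m=\frac{\alpha^2}2\operatorname{grad}_{\mathcal M}\chi+O(\mathcal E),\qquad\mathcal E=(|\alpha|+\|z\|)(\|z\|+\alpha^2).$$
Initially $z=O(|\alpha|)$, so the first equation gives $\|z(t)\|\le C(|\alpha|e^{-ct}+|\alpha|^3)$. Hence $\int_0^{s_1/\alpha^2}\mathcal E\,dt=O(|\alpha|)$. Grönwall's inequality in the variable $s=\alpha^2t$ proves the first claim, and also keeps the trajectory inside the coordinate neighborhood.

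For clean fine-tuning, use the same equations with $\alpha=0$. The normal coordinate starts at size $O(|\alpha|)$ and decays exponentially, while $m$ moves by $O(\alpha^2)$ in total. Thus $m_\infty=m(s)+O(|\alpha|)$. Integrating $\frac d{ds}\chi(m(s))=\frac12\|\operatorname{grad}_{\mathcal M}\chi\|^2$ completes the proof. ∎
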